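# An Exact Radius Condition for the Closed-Form Solution of s-Rectangular Robust Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The closed-form solution of s-rectangular $L_p$ robust Markov Decision Processes (MDPs) due to Kumar et al. assumes that every kernel in the uncertainty ball is nonnegative, which ties the radius to the smallest transition probability. We show that the right quantity is a hitting time. The closed form solves a genuine robust MDP when the expected radius accumulated before reaching each state has $q$-variance below one, and it fails for some reward when one of these variances exceeds one. For $L_1$ balls of common radius $\beta$, the condition is $\gamma\beta\,t_{\rm hit}<2$. We also find the exact, weaker conditions for existence and uniqueness of solutions, and give an algorithm that solves the equation at every common radius.

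## 1 Introduction

A policy that is optimal for one MDP can do poorly if the transition probabilities are slightly wrong. Robust MDPs guard against this by optimizing the worst return over a set of models [5, 6, 7]. Dynamic programming applies when the set is s-rectangular, that is, a product over states, but each Bellman update then contains an optimization problem.

Kumar, Levy, Wang and Mannor [1] solved this inner problem for $L_p$ balls. Their robust update is a nominal update minus a penalty, and their optimal policy is a threshold function of the advantage. They assume that the ball contains only nonnegative kernels. One rare transition therefore forces a tiny radius, and a zero entry forces radius zero unless the transition is declared forbidden. The formulas make sense at any radius, and they are used beyond this range, both in the experiments of [1] and as a proxy in [3]. There the operator need not be monotone or contractive.

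In this work, we determine what each conclusion needs (Table 1). Nonnegativity of the kernels is unnecessary. What matters is positivity of their occupancy measures, and this is equivalent to an inequality $\mathsf H<1$ on hitting times of the nominal model. Under it, one linear change of coordinates turns the whole ball into an s-rectangular set of true transition kernels, and the threshold policy is optimal. When $\mathsf H>1$, no set of true kernels reproduces the closed form. Even then, any solution certifies a lower bound on the robust return.

**Table 1: Conditions on the radius, from strongest to weakest (for $\mu>0$)**

| Property | Exact condition | Remark |
|---|---|---|
| All kernels in the ball are nonnegative | Inequality (3) | Assumed in [1] |
| The closed form is a genuine robust MDP in other coordinates | $\mathsf H<1$ | Hitting times |
| All closed-form equations have unique solutions, for every reward | $\mathsf U<1$ | Spread of the accumulated radius |
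| The optimality equation has a solution, for every reward | $\mathsf E<1$ | Always true for a common radius |

**Related Work.** Derman et al. [2] introduced value-and-policy regularized operators, for noise that need not sum to zero. Their Assumption 5.1 bounds the radius both by about $(1-\gamma)/(\gamma\sqrt S)$ and by a term that vanishes when the nominal kernel has a zero entry. The paper [1] imposes zero-sum noise and keeps only nonnegativity. Clavier et al. [4] point out that contraction can fail at larger radii. Like [8], they intersect the ball with the simplex, which gives up the closed form. We know of no earlier necessary and sufficient condition for the closed form itself.

Several of our tools have precedents. The rank-one worst-case kernel and the Sherman–Morrison formula for its occupancy are from [3]. Cho and Meyer [9] measured the sensitivity of stationary distributions by mean passage times. Our change of coordinates adapts the idea of hidden Z-matrices from linear complementarity [10, 11, 12]. One step in Appendix A is a version of the line theorem of [13].

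## 2 Preliminary

### 2.1 Notations

There are $S\ge2$ states and $A$ actions. Inequalities between vectors or matrices are entrywise. We write $e_z$ for the indicator of state $z$, and $\mathrm{sp}(v)=\max v-\min v$.

Fix $p\in[1,\infty]$ with conjugate $q$, and let $Z=\{u:\|u\|_p\le1,\ \langle u,\mathbf 1\rangle=0\}$. The $q$-variance is
$$\kappa(v)=\min_{t\in\mathbb R}\|v-t\mathbf 1\|_q=\max_{u\in Z}\langle u,v\rangle$$
(see [1, Lemma 1]). It is a seminorm that vanishes exactly on constants. By convexity, $\kappa\le c\cdot\mathrm{sp}$, where $c\le S^{1/q}/2$ is the largest value of $\kappa$ on a 0/1 vector. For $p=1$, $\kappa=\mathrm{sp}/2$.

### 2.2 Markov Decision Processes

Fix a discount $\gamma\in(0,1)$ and an initial distribution $\mu$. A *kernel* $P$ has real rows $P(\cdot|s,a)$ that sum to one. It is *stochastic* if it is also nonnegative. Policies are stationary, and $P^\pi,R^\pi$ denote averages over the action distributions $\pi_s$.

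When $I-\gamma P^\pi$ is invertible, define the occupancy and the return by
$$(d^\pi_P)^\top=\mu^\top(I-\gamma P^\pi)^{-1},\qquad \rho^\pi_{P,R}=\langle d^\pi_P,R^\pi\rangle .$$
For every vector $v$,
$$\rho^\pi_{P,R}-\langle\mu,v\rangle=\langle d^\pi_P,\ R^\pi+\gamma P^\pi v-v\rangle. \tag{1}$$

The nominal kernel $P_0$ is stochastic. We assume $d^\pi_{P_0}>0$ for all $\pi$, which is automatic if $\mu>0$.

### 2.3 Robust Markov Decision Processes

The ball of [1] is $\mathcal U=(P_0+\mathcal P)\times(R_0+\mathcal R)$. Noise is chosen separately at each state $s$. The reward noise has $L_p$ norm at most $\alpha_s\ge0$. The kernel noise is an $A\times S$ array with zero row sums and $L_p$ norm at most $\beta_s>0$. The radius is *common* if all $\beta_s$ equal one number $\beta$.

Let $\rho^\pi_{\mathcal U}$ be the infimum of $\rho^\pi_{P,R}$ over the models in $\mathcal U$ for which it is defined. The robust Bellman operators are
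$$\mathcal T^\pi v=\min_{(P,R)\in\mathcal U}(R^\pi+\gamma P^\pi v),\qquad \mathcal T^*v=\max_\pi\mathcal T^\pi v.$$
Theorem 2 of [1], whose proof does not use nonnegativity, gives the *closed form*
$$\mathcal T^\pi v=r^\pi+\gamma P_0^\pi v-\kappa(v)\,b^\pi, \tag{2}$$
where
$$r^\pi(s)=R_0^\pi(s)-\alpha_s\|\pi_s\|_q,\qquad b^\pi(s)=\gamma\beta_s\|\pi_s\|_q .$$

Put $Q(s,a)=R_0(s,a)+\gamma\langle P_0(\cdot|s,a),v\rangle$ and $\sigma_s=\alpha_s+\gamma\beta_s\kappa(v)$. A greedy policy maximizes $\langle\pi_s,Q_s\rangle-\sigma_s\|\pi_s\|_q$. For $p<\infty$ and $\sigma_s>0$, the maximum $x$ solves $\|(Q_s-x\mathbf 1)_+\|_p=\sigma_s$. It is attained by the *threshold policy* $\pi(a|s)\propto(Q(s,a)-x)^{p-1}\mathbf 1(Q(s,a)\ge x)$ [1]. In the remaining cases a best action is greedy.

We use the following standard result.

**Fact 1** ([7]). *For a compact convex s-rectangular set whose kernels are stochastic, $\mathcal T^\pi$ and $\mathcal T^*$ are $\gamma$-contractions in the sup norm. The fixed point of $\mathcal T^\pi$ is the worst-case value function of $\pi$. The fixed point of $\mathcal T^*$ is the entrywise maximum of these, and every policy greedy for it attains it.*

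The kernels of $\mathcal U$ are all stochastic exactly when
$$\beta_s\,\kappa(e_z)\le P_0(z|s,a)\qquad\text{for all }s,a,z. \tag{3}$$
This is the small-radius assumption of [1]. We do not make it.

## 3 Method

Three numbers govern the closed form. They do not depend on the rewards, and they scale linearly with the radii.

The first two come from the discounted accumulated radius $y^\pi=(I-\gamma P_0^\pi)^{-1}b^\pi$. By Fact 1, one policy attains the entrywise minimum $y^*=\min_\pi y^\pi$. Set
$$\mathsf E=\kappa(y^*),\qquad \mathsf U=\max_\pi\kappa(y^\pi).$$

For the third, consider the *restarted chain*. At each step it follows $P_0^\pi$ with probability $\gamma$, and otherwise draws a new state from $\mu$. Let $\tau_z\ge0$ be its first time at $z$, and set
$$G^\pi_z(s)=\mathbb E_s\sum_{t<\tau_z}b^\pi(s_t),\qquad \mathsf H=\max_{\pi\text{ deterministic}}\ \max_z\ \kappa(G^\pi_z).$$
Let $t_{\rm hit}$ be the maximum of $\mathbb E_s\tau_z$ over $s$, $z$ and deterministic policies.

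### 3.1 Existence and uniqueness

**Theorem 1** (Solvability).

1. *$\mathcal T^*$ has a fixed point for every $R_0$ if and only if $\mathsf E<1$. For a common radius of any size, $\mathsf E=0$.*
2. *If $\mathsf U<1$, then $\mathcal T^*$ and every $\mathcal T^\pi$ have unique fixed points $v^*$ and $v^\pi$, for every $R_0$.*
3. *If $\mathsf U\ge1$, some $\mathcal T^\pi$ has no fixed point for some $R_0$. If $\mathsf U>1$, then $\mathcal T^*$ has at least two fixed points for some $R_0$.*

*Proof.* See Appendix A. Replacing $\kappa(v)$ in $\mathcal T^*$ by a number $\lambda\ge0$ gives a $\gamma$-contraction $\mathcal T_\lambda$ with fixed point $v_\lambda$. The problem then becomes the scalar equation $\kappa(v_\lambda)=\lambda$. ∎

### 3.2 The hitting-time condition

A unique solution need not be a robust value. Our main result says when it is one.

**Theorem 2** (Exact radius condition). *The following are equivalent.*

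**(a)** $\mathsf H<1$.

**(b)** *For every policy $\pi$ and every kernel $P$ of $\mathcal U$, the matrix $I-\gamma P^\pi$ is invertible and $d^\pi_P>0$.*

**(c)** *For each state $z$ there is a vector $w_z$ with $\langle\mu,w_z\rangle>0$ such that, for all $s$, $a$ and all kernels $P$ of $\mathcal U$,*
$$w_z(s)\le e_z(s)+\gamma\langle P(\cdot|s,a),w_z\rangle .$$

**(d)** *There is an invertible matrix $W$ with $W\mathbf 1=\eta\mathbf 1$ such that $\tilde\gamma=1-\eta(1-\gamma)$ lies in $(0,1)$, the distribution $\tilde\mu=W^\top\mu/\eta$ is positive, and*
$$\tilde P(\cdot|s,a)=\tilde\gamma^{-1}\Big[e_s-W^\top\big(e_s-\gamma P(\cdot|s,a)\big)\Big]$$
*is stochastic for every kernel $P$ of $\mathcal U$.*

**(e)** *For all $\pi$ and $R_0$, $\mathcal T^\pi$ has a unique fixed point $v^\pi$, and $\langle\mu,v^\pi\rangle$ is strictly increasing in each entry of $R_0^\pi$.*

*Proof.* See Appendix B. The columns of $W$ are rescaled worst-case value functions of the rewards $e_z$. The corresponding returns are positive exactly when the hitting-time condition holds. ∎

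Statement (d) describes an ordinary s-rectangular robust MDP with the same states, actions and rewards. Writing tildes for its returns and operators, we have
$$(1-\gamma)\rho^\pi_{P,R}=(1-\tilde\gamma)\tilde\rho^{\,\pi}_{\tilde P,R},\qquad \mathcal T^\pi(Wx)-Wx=\tilde{\mathcal T}^\pi x-x. \tag{4}$$
Thus the normalized returns of the two problems agree policy by policy and model by model.

**Corollary 1.**

1. *$\mathsf E\le\mathsf U\le\mathsf H$, and $\kappa(G_z^\pi)\le\mathsf H$ also for randomized $\pi$.*
2. *$\mathsf H\le c\,\gamma\|\beta\|_\infty t_{\rm hit}$. For $p=1$ and a common radius, $\mathsf H=\gamma\beta\,t_{\rm hit}/2$.*
3. *$\mathsf H<1$ if $\gamma\beta_s\kappa(e_z)<\gamma P_0(z|s,a)+(1-\gamma)\mu(z)$ for all $s,a,z$.*

By item 3, when $\mu>0$ assumption (3) implies $\mathsf H<1$, and every nominal kernel admits a positive radius.

The definition of $\mathsf H$ ranges over exponentially many policies, but (c) gives a compact test. For each $z$, maximize $\langle\mu,w\rangle$ subject to
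$$w(s)+\gamma\beta_s\kappa(w)\le e_z(s)+\gamma\langle P_0(\cdot|s,a),w\rangle\qquad\text{for all }s,a. \tag{5}$$
Then $\mathsf H<1$ if and only if all $S$ optimal values are positive. These are convex programs, and linear programs of polynomial size for $p\in\{1,\infty\}$.

#### Forbidden Transitions

The equivalence of (b)–(e) holds for every compact convex s-rectangular set of kernels that contains $P_0$ (Appendix B). It therefore covers forbidden transitions, weighted norms and sa-rectangular balls. Only statement (a) uses the particular form (2).

## 4 Optimal Policies

**Theorem 3** (Sharp threshold).

1. *If $\mathsf H<1$, then for every $R_0$ we have $\langle\mu,v^\pi\rangle=\rho^\pi_{\mathcal U}$ for all $\pi$. Every policy $\pi^*$ greedy for $v^*$, including the threshold policy, satisfies*
$$\langle\mu,v^*\rangle=\rho^{\pi^*}_{\mathcal U}=\max_\pi\rho^\pi_{\mathcal U}.$$
2. *If $\mathsf H>1$, then for some $R_0$ the operator $\mathcal T^*$ has a fixed point $v^*$ whose only greedy policy $\pi^*$ has $\rho^{\pi^*}_{\mathcal U}\ne\langle\mu,v^*\rangle$.*
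3. *If $\mathsf U<1<\mathsf H$, the same $R_0$ has two further properties. Lowering the rewards at one state raises $\langle\mu,v^{\pi^*}\rangle$. If $A\ge2$, some policy $\pi$ has $\langle\mu,v^\pi\rangle>\langle\mu,v^*\rangle$.*

*Proof.* See Appendix C. The counterexample uses a centered copy of $-G_z^\pi$ as its value function. ∎

A worst-case return over stochastic kernels always exists and is nondecreasing in the rewards. By Theorems 1 and 3, when $\mathsf H>1$ no set of stochastic kernels, rectangular or not, reproduces the closed-form returns for all rewards. Item 3 also shows that solving the Bellman equation, as in [1], and maximizing $\langle\mu,v^\pi\rangle$, as in [3], then become different problems.

We next relate the closed form to stochastic kernels in the original coordinates. Let $\mathcal K^\pi$ be the set of stochastic kernels that respect the radius *on average along the trajectory*:
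$$\sum_{s,a}d^\pi_P(s)\,\pi(a|s)\,\|P(\cdot|s,a)-P_0(\cdot|s,a)\|_p\ \le\ \sum_s d^\pi_P(s)\,\beta_s\|\pi_s\|_q. \tag{6}$$
By Hölder's inequality, $\mathcal K^\pi$ contains every stochastic kernel of $\mathcal U$.

**Theorem 4** (Stochastic kernels).

1. *For any radii, if $\mathcal T^\pi v\ge v-\epsilon\mathbf 1$, then $\rho^\pi_{P,R}\ge\langle\mu,v\rangle-\epsilon/(1-\gamma)$ for all $P\in\mathcal K^\pi$ and $R\in R_0+\mathcal R$.*
2. *Let $p=1$, and suppose $(1-\mathsf H)d^\pi_{P_0}\ge(1+\mathsf H)\mu$ for all $\pi$. Then*
$$\langle\mu,v^\pi\rangle=\min\{\rho^\pi_{P,R}:P\in\mathcal K^\pi,\ R\in R_0+\mathcal R\},$$
*and the threshold policy maximizes this minimum.*

*Proof.* See Appendix C. The worst kernel redirects a fixed fraction of all transitions into the best state to the worst state. ∎

If every policy makes the nominal chain irreducible, then $d^\pi_{P_0}\to\infty$ uniformly as $\gamma\to1$. The hypothesis of item 2 then holds for $\gamma$ near one, provided $\mathsf H$ stays below a constant less than one. In this regime the closed form exactly solves a non-rectangular problem, however sparse $P_0$ is.

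## 5 Time complexity

When $\mathsf H<1$, identity (4) shows that
$$v_{n+1}=v_n+W(\mathcal T^*v_n-v_n)$$
is ordinary robust value iteration in the coordinates $W^{-1}v$. It converges at rate $\tilde\gamma$. Section 6 shows that a scalar step size cannot replace $W$.

The following method needs neither $W$ nor $\mathsf H<1$. A *sweep* is one application of $\mathcal T_\lambda$, which is one water-filling update of [1]. Let $V=(\|R_0\|_\infty+\|\alpha\|_\infty)/(1-\gamma)$.

> **Algorithm 1: Bisection on the $q$-variance**
>
> **Input:** $\epsilon\in(0,1)$. Set $\delta=\epsilon/(1+4c\|\beta\|_\infty)$ and $[l,h]=[0,\ 2cV/(1-\mathsf E)]$.
>
> 1. Put $\lambda=(l+h)/2$. Iterate $\mathcal T_\lambda$ from $0$ until $\|\mathcal T_\lambda v-v\|_\infty\le(1-\gamma)\delta$.
> 2. If $|\kappa(v)-\lambda|\le4c\delta$, return $v$ and a policy greedy for $v$.
> 3. If $\kappa(v)>\lambda$ set $l=\lambda$, and otherwise set $h=\lambda$. Go to step 1.

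**Theorem 5.** *If $\mathsf E<1$, Algorithm 1 returns $v$ with $\|\mathcal T^*v-v\|_\infty\le\epsilon$ after $O\big((1-\gamma)^{-1}\log^2(C/\epsilon)\big)$ sweeps. Here $C$ is polynomial in $S$, $V$, $\|\beta\|_\infty$, $(1-\gamma)^{-1}$ and $(1-\mathsf E)^{-1}$. If $\mathsf U<1$, then also $\|v-v^*\|_\infty\le C\epsilon/(1-\mathsf U)$.*

For a common radius, dropping (3) thus costs one logarithmic factor. By Theorem 4, the returned policy comes with a certified lower bound on its return.

For unmodified value iteration we have a bound that is sharp over classes of kernels.

**Proposition 1.** *Let the radius be common, and let any two rows of $P_0$ be within total variation distance $\omega\le1$. Put*
$$\theta=\gamma\omega+\gamma\beta c\,(1-A^{-1/p}).$$
*If $\theta<1$, then $v_{n+1}=\mathcal T^*v_n$ converges linearly to a unique fixed point. If $\theta>1$, there are such a kernel and a reward for which $\mathcal T^*$ has at least two fixed points.*

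Both results are proved in Appendix D.

## 6 Examples

In the first three examples, $p=1$, $\mu$ is uniform, and transitions do not depend on the action.

**A deterministic cycle.** Let $s\to s+1 \pmod S$, with a common radius. Assumption (3) allows no positive radius. Lemma 2 in Appendix B gives
$$t_{\rm hit}=S\,\frac{1-\gamma^{S-1}}{1-\gamma^S}<S.$$
So $\mathsf H<1$ for all $\beta\le2/S$ and every discount. This is the largest radius that (3) allows for any kernel on $S$ states.

**The conditions are distinct.** Let $P_0(\cdot|s,a)=\omega e_s+(1-\omega)\mathbf 1/S$, with a common radius. Assumption (3) reads $\beta\le2(1-\omega)/S$. The hitting times are geometric, and $y^\pi$ equals $b^\pi/(1-\gamma\omega)$ up to a constant. Hence
$$\mathsf H=\frac{\gamma\beta S}{2(1-\gamma\omega)},\qquad \mathsf U=\frac{\gamma\beta(1-1/A)}{2(1-\gamma\omega)},\qquad \mathsf E=0 .$$

**Value iteration can be unstable although $\mathsf H<1$.** Take the cycle with $S=100$, $A=1$ and $\gamma=0.999$. Let $\phi=2\pi/100$ and $\gamma\beta_s=(1.5+\cos\phi s)/100$.

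One lap accumulates $1.5$, so $\max G_z\le1.5+(1-\gamma^{100})\max G_z$. Since $\gamma^{100}\ge0.9$, we get $\mathsf H<0.84$.

Choose the reward so that $v^*(s)=-\cos\phi s$. Near $v^*$ the operator is affine, with linear part $J=\gamma P_0-bu^\top$ and $u=(e_{50}-e_0)/2$. The matrix $J$ preserves the constants and the span of $\mathbf 1$, $\cos\phi s$ and $\sin\phi s$. On the two-dimensional quotient its trace is $2\gamma\cos\phi+0.01>2.004$.

So $J$ has an eigenvalue with real part above one. The solution is unstable under $v\leftarrow v+t(\mathcal T^*v-v)$ for every step size $t>0$.

**The parameters used in [1].** Some state of the restarted chain has stationary probability at most $1/S$, so Kac's return-time formula gives $t_{\rm hit}\ge S-1$. Since $\kappa\ge\mathrm{sp}/2$, a common radius has $\mathsf H\ge\gamma\beta(S-1)/2$ for every $p$.

The timing experiments of [1] use $\gamma=0.9$ and $\beta=0.1$, so their instances with $S\ge30$ have $\mathsf H>1$. For $p=1$, Proposition 1 gives $\theta\le0.945$, which explains why the iteration still converged.

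## 7 Conclusion and future work

The small-radius assumption of [1] can be replaced by the hitting-time condition $\mathsf H<1$, and the constant one cannot be increased. The new condition allows arbitrarily sparse kernels, but it still limits a common radius to $\gamma\beta<2/(S-1)$. At larger common radii the closed form remains an efficiently computable lower bound.

We have not found an exact condition for the convergence of unmodified value iteration on a given kernel, and Theorem 3 does not cover the boundary $\mathsf H=1$. An online version of Algorithm 1 is another natural next step.

## How to read appendix

1. Appendix A proves Theorem 1.
2. Appendix B proves Theorem 2, its extension to general sets, and Corollary 1.
3. Appendix C proves Theorems 3 and 4.
4. Appendix D proves Theorem 5 and Proposition 1.

When a policy is fixed, we drop it from the notation and write $B_0=I-\gamma P_0^\pi$, $D=B_0^{-1}$ and $d_0=d^\pi_{P_0}$. By choosing $R_0$, we can give $r^\pi$ any value. Likewise we can prescribe the array $Q$ at a given $v$.

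## A Solvability

The operator $\mathcal T_\lambda$ is the robust operator for the fixed kernel $P_0$ and reward radii $\alpha_s+\gamma\beta_s\lambda$. Let $x^\pi=(I-\gamma P_0^\pi)^{-1}r^\pi$, so that $\|x^\pi\|_\infty\le V$. By Fact 1,
$$v_\lambda=\max_\pi\,(x^\pi-\lambda y^\pi), \tag{7}$$
and a greedy policy $\pi_\lambda$ attains all entries at once. The fixed points of $\mathcal T^*$ correspond one-to-one to the roots $\lambda\ge0$ of
$$f(\lambda)=\kappa(v_\lambda)-\lambda .$$
Note that $f(0)\ge0$.

By (7), $v_\lambda$ is Lipschitz in $\lambda$. Where it is differentiable, its derivative is $-y^{\pi_\lambda}$, because the affine function of $\pi_\lambda$ touches it from below. Integrating gives
$$\kappa(v_\lambda-v_{\lambda'})\le\mathsf U\,|\lambda-\lambda'|. \tag{8}$$

**Item 1.** By (7), $\|v_\lambda+\lambda y^*\|_\infty\le V$. Therefore
$$f(\lambda)\le2cV-(1-\mathsf E)\lambda. \tag{9}$$
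If $\mathsf E<1$, the continuous function $f$ has a root.

Suppose $\mathsf E\ge1$. Put $w=-My^*$ and $R_0(s,a)=w(s)-\gamma\langle P_0(\cdot|s,a),w\rangle$. Every policy then has $\|x^\pi-w\|_\infty\le V_0$, where $V_0=\|\alpha\|_\infty/(1-\gamma)$. Hence
$$\kappa(v_\lambda)\ge(M+\lambda)\mathsf E-2cV_0 .$$
For $M>2cV_0$ this exceeds $\lambda$ for all $\lambda\ge0$, so there is no fixed point.

For a common radius, $b^\pi\ge\gamma\beta A^{-1/p}\mathbf 1$, with equality for the uniform policy. So $y^*$ is constant and $\mathsf E=0$.

**Item 2.** By (8), $\lambda\mapsto\kappa(v_\lambda)$ is a contraction of $[0,\infty)$. So is $\lambda\mapsto\kappa(x^\pi-\lambda y^\pi)$, whose fixed points correspond to those of $\mathcal T^\pi$.

**Item 3.** If $\kappa(y^\pi)\ge1$, choose $r^\pi=-b^\pi$. Then $\kappa(x^\pi-\lambda y^\pi)=(1+\lambda)\kappa(y^\pi)>\lambda$, so $\mathcal T^\pi$ has no fixed point.

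Now let $\mathsf U>1$. Call an action distribution *exposed* if it is the unique maximizer of $\langle\cdot,Q_s\rangle-\|\cdot\|_q$ on the simplex for some $Q_s$. We claim that a policy with all $\pi_s$ exposed attains $\mathsf U$.

For $1<p<\infty$ every distribution is exposed, by the equality case of Hölder's inequality. For $p\in\{1,\infty\}$, the epigraph of $\|\cdot\|_q$ over the simplex is a polyhedron. Its vertices give exposed distributions, and $(\pi_s,\|\pi_s\|_q)$ is a convex combination of vertices.

Let $\pi^i$ be $\pi$ with $\pi_s$ replaced by the $i$-th of these vertices. Then
$$y^{\pi^i}-y^\pi=t_i\,(I-\gamma P_0^{\pi^i})^{-1}e_s,$$
where the same convex combination of the numbers $t_i$ is zero. The columns on the right are positive multiples of one vector, the discounted probability of reaching $s$, which does not depend on the action at $s$. So $y^\pi$ lies on a segment whose endpoints are among the $y^{\pi^i}$. By convexity of $\kappa$, some replacement does not decrease $\kappa(y^\pi)$. Doing this at each state proves the claim.

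Take such a policy $\pi$ and put $\lambda_0=\kappa(y^\pi)>1$. Choose $R_0$ so that $\mathcal T_{\lambda_0}(-y^\pi)=-y^\pi$, with $\pi$ the only greedy policy. Then $f(\lambda_0)=0$. For $\lambda=\lambda_0-t$, equation (7) gives
$$t\,y^\pi\le v_\lambda-v_{\lambda_0}\le t\,y^{\pi_\lambda}.$$
By compactness and uniqueness, $\pi_\lambda\to\pi$ as $t\downarrow0$. Thus $v_\lambda=-(1-t)y^\pi+o(t)$, and $f(\lambda)=t(1-\lambda_0)+o(t)<0$ for small $t$. Since $f(0)\ge0$, there is a second root in $[0,\lambda_0)$. ∎

## B The hitting-time condition

**Lemma 1** (Change of coordinates). *Let $\mathcal M$ be a set of matrices $B$ with $B\mathbf 1=(1-\gamma)\mathbf 1$. Suppose it contains an invertible $B_0$ with $d_0^\top=\mu^\top B_0^{-1}>0$. Suppose $W_0$ satisfies $\mu^\top W_0>0$ and $BW_0\le I$ for all $B\in\mathcal M$.*

*Then there is an invertible $W$ with $W\mathbf 1=\eta\mathbf 1$ and $\mu^\top W>0$ such that every $I-BW$ is nonnegative with row sums $\tilde\gamma=1-\eta(1-\gamma)\in(0,1)$. Moreover, every $B\in\mathcal M$ is invertible and $\mu^\top B^{-1}>0$.*

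*Proof.* The matrix $N_0=I-B_0W_0$ is nonnegative, and
$$d_0^\top N_0=d_0^\top-\mu^\top W_0<d_0^\top .$$
So its spectral radius is below one. Hence $B_0W_0$ and $W_0$ are invertible, and
$$\xi:=W_0^{-1}\mathbf 1=(I-N_0)^{-1}B_0\mathbf 1=(1-\gamma)\sum_{k\ge0}N_0^k\mathbf 1\ \ge\ (1-\gamma)\mathbf 1 .$$

Choose $0<\eta<1/\max\xi$ and set $W=\eta\,W_0\,\mathrm{diag}(\xi)$. Then $W\mathbf 1=\eta\mathbf 1$, $\mu^\top W>0$ and $BW\le\eta\,\mathrm{diag}(\xi)\le I$.

So $N=I-BW$ is nonnegative with row sums $\tilde\gamma\in(0,1)$. It follows that $BW$ is invertible, and $\mu^\top B^{-1}=\mu^\top W\sum_kN^k>0$. ∎

**Lemma 2** (Hitting times). *Fix any policy and a state $z$. Put*
$$m=\frac{\langle\mu,y\rangle}{d_0(z)}>0,\qquad g=m\,De_z-y .$$
*Then*
$$\langle\mu,g\rangle=0,\qquad B_0g=m\,e_z-b,\qquad G_z=g(z)\mathbf 1-g. \tag{10}$$
*In particular, $\kappa(g)=\kappa(G_z)$.*

*If $u\in Z$ and $\langle u,y\rangle\ne-1$, then $B_u=B_0+bu^\top$ is invertible, and $d_u^\top=\mu^\top B_u^{-1}$ satisfies*
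$$d_u(z)=d_0(z)\,\frac{1+\langle u,G_z\rangle}{1+\langle u,y\rangle}. \tag{11}$$

*Proof.* The first two identities follow from the definitions.

Let $K=\gamma P_0^\pi+(1-\gamma)\mathbf 1\mu^\top$ be the matrix of the restarted chain. Since $\langle\mu,g\rangle=0$, we have $(I-K)g=me_z-b$. Thus $h=g(z)\mathbf 1-g$ vanishes at $z$ and satisfies $h=b+Kh$ elsewhere. Since $d_0(z)>0$, the restarted chain reaches $z$ from every state. This linear system therefore has a unique solution, which is $G_z$.

By the Sherman–Morrison formula, $B_u^{-1}=D-yu^\top D/(1+\langle u,y\rangle)$. This gives
$$d_u(z)=d_0(z)\,\frac{1-\langle u,g\rangle}{1+\langle u,y\rangle},$$
and $\langle u,g\rangle=-\langle u,G_z\rangle$ because $u$ sums to zero. ∎

### Proof of Theorem 2

Let (b′) be statement (b) restricted to deterministic policies. Clearly (b) implies (b′).

**(a) ⇒ (b′).** Fix a deterministic $\pi$ and a state $z$, with $g$ and $m$ from Lemma 2. Every kernel $P$ of $\mathcal U$ satisfies $|\gamma(P^\pi-P_0^\pi)g|\le\kappa(g)b\le\mathsf H b$. Since $b>0$, for small $\epsilon>0$,
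$$(I-\gamma P^\pi)(g+\epsilon\mathbf 1)\le m e_z-(1-\mathsf H)b+\epsilon(1-\gamma)\mathbf 1\le me_z .$$
Take $(g+\epsilon\mathbf 1)/m$ as column $z$ of $W_0$. Its inner product with $\mu$ is $\epsilon/m>0$. Now apply Lemma 1 to the matrices $I-\gamma P^\pi$ of this one policy.

**(b′) ⇒ (c).** By compactness, some deterministic $\pi$ and some kernel $P$ minimize $d^\pi_P(z)$. Put $w_z=(I-\gamma P^\pi)^{-1}e_z$. Then $\langle\mu,w_z\rangle=d^\pi_P(z)>0$.

Suppose the inequality in (c) fails for a state $s$, an action $a$ and some kernel. Form $(\pi',P')$ by using this action and kernel at $s$, and $(\pi,P)$ elsewhere. Rectangularity keeps $P'$ in the set. Then
$$e_z+\gamma (P')^{\pi'}w_z-w_z=-\delta e_s\qquad\text{for some }\delta>0.$$
Identity (1) with reward $e_z$ gives $d^{\pi'}_{P'}(z)-d^\pi_P(z)=-\delta\,d^{\pi'}_{P'}(s)<0$. This contradicts minimality.

**(c) ⇒ (d).** Let $W_0$ have columns $w_z$. Averaging over actions gives $(I-\gamma P^\pi)W_0\le I$ for all $\pi$ and $P$. Apply Lemma 1 to all these matrices together. For a deterministic policy playing $a$ at $s$, row $s$ of $I-(I-\gamma P^\pi)W$ is $\tilde\gamma\tilde P(\cdot|s,a)$. So $\tilde P$ is stochastic.

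**(d) ⇒ (b) and (e).** The definition of $\tilde P$ gives
$$I-\tilde\gamma\tilde P^\pi=(I-\gamma P^\pi)W .$$
Hence $I-\gamma P^\pi$ is invertible, and $d^\pi_P=\eta\,\tilde d^{\,\pi}_{\tilde P}\ge\eta\tilde\mu>0$. This proves (b), and the same identity gives (4).

The map $P\mapsto\tilde P$ is affine and acts row by row, so its image is compact, convex and s-rectangular. By Fact 1 and (4), $\mathcal T^\pi$ and $\mathcal T^*$ have unique fixed points.

Apply (1) at $v=v^\pi$. The vector $R^\pi+\gamma P^\pi v-v$ is nonnegative for every model. By rectangularity it is zero for some model. Therefore
$$\langle\mu,v^\pi\rangle=\rho^\pi_{\mathcal U}. \tag{12}$$
Raising $R_0^\pi(s)$ by $\delta$ raises every return by at least $\delta\eta\tilde\mu(s)$. This proves (e).

**(e) ⇒ (a).** Suppose $\kappa(g)\ge1$ for some policy, deterministic or not, and some $z$. When $r^\pi=0$, the zero vector is a fixed point of $\mathcal T^\pi$. When
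$$r^\pi=me_z+(\kappa(g)-1)b, \tag{13}$$
the vector $g$ is a fixed point, by (10). The reward (13) is nonnegative and nonzero, yet $\langle\mu,g\rangle=0$. This contradicts (e). ∎

**General sets.** The implications (b) ⇒ (b′) ⇒ (c) ⇒ (d) ⇒ (b), (e) used only compactness, convexity, rectangularity and the presence of $P_0$. It remains to show that (e) implies (b′) without using (2).

Fix $\pi$ and let $w_z$ be the fixed point for $r^\pi=e_z$. Then $(I-\gamma P^\pi)w_z\le e_z$ for every $P$ in the set. Comparing with $r^\pi=0$ gives $\langle\mu,w_z\rangle>0$. So Lemma 1 applies. ∎

### Proof of Corollary 1

We have $\mathsf E\le\mathsf U$ because a policy attains $y^*$. For any $t>\mathsf H$, divide all radii by $t$. Then (e) holds. Theorem 1 gives $\mathsf U/t<1$, and the proof of (e) ⇒ (a) gives $\kappa(G_z^\pi)/t<1$ for every policy. Let $t\downarrow\mathsf H$.

Item 2 follows from $G_z^\pi\ge0$, $G_z^\pi(z)=0$ and $\kappa\le c\cdot\mathrm{sp}$. The last inequality is an equality for $p=1$.

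For item 3, use $w=e_z-t\mathbf 1$ in (5), with $t$ slightly below $\mu(z)$. ∎

## C Optimal policies

### Proof of Theorem 3

**Item 1.** The first claim is (12). For any $\pi$, take the model that attains $\mathcal T^\pi v^*$. Since $\mathcal T^\pi v^*\le v^*$ and the occupancy is positive, (1) gives $\rho^\pi_{\mathcal U}\le\langle\mu,v^*\rangle$. A greedy policy has $v^{\pi^*}=v^*$, so it attains this bound.

**Item 2.** Take a deterministic $\pi$ and a state $z$ with $k:=\kappa(g)>1$. Let $\sigma_s=\alpha_s+\gamma\beta_sk$ and $M>\max_s\sigma_s$. Choose $R_0$ so that, at $v=g$,
$$Q(s,a)=g(s)+\sigma_s-M\,\mathbf 1(a\ne\pi(s)).$$
If $\pi'_s$ puts mass $\epsilon_s$ on actions other than $\pi(s)$, then $\|\pi'_s\|_q\ge1-\epsilon_s$. Thus
$$-M\epsilon_s\le(\mathcal T^{\pi'}g-g)(s)\le-(M-\sigma_s)\epsilon_s. \tag{14}$$
So $g$ is a fixed point of $\mathcal T^*$ with $\langle\mu,g\rangle=0$, and $\pi$ is its only greedy policy. Since $M>\sigma_s$ strictly, $\pi$ is also the only greedy policy for all $v$ near $g$.

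The reward $r=r^\pi$ is given by (13). Put $x=Dr=g+ky$.

*Case 1: $x$ is constant.* Then $\kappa(y)=1$, so $x-\lambda y$ is a fixed point of $\mathcal T^\pi$ for every $\lambda\ge0$. For $\lambda$ near $k$, these are fixed points of $\mathcal T^*$ with unique greedy policy $\pi$. Their inner products with $\mu$ are distinct, so at most one equals $\rho^\pi_{\mathcal U}$.

*Case 2: $x$ is not constant.* We construct a model with negative return. Put $v=(1+\epsilon)g-\epsilon^2y$. Then $\langle\mu,v\rangle<0$, and
$$h:=B_0v-r=\epsilon m e_z-(k+\epsilon+\epsilon^2)b .$$
Since $\kappa(v)\ge k+k\epsilon-\epsilon^2\kappa(y)$ and $k>1$, we have $|h|<\kappa(v)b$ for small $\epsilon>0$.

The vectors $u\in Z$ with $|h|<\langle u,v\rangle b$ therefore form a nonempty relatively open set. Because $x$ is not constant, one of them has $\langle u,x\rangle\ne0$.

At each pair $(s,\pi(s))$, add $h(s)u/(\gamma\langle u,v\rangle)$ to the nominal row and subtract $\alpha_s$ from the reward. This model lies in $\mathcal U$. Its matrix is $B=B_0-hu^\top/\langle u,v\rangle$, and
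$$Bv=r,\qquad \det B=\det B_0\cdot\frac{\langle u,x\rangle}{\langle u,v\rangle}\ne0 .$$
Its return is $\langle\mu,v\rangle<0$. So $\rho^\pi_{\mathcal U}<\langle\mu,g\rangle$.

**Item 3.** Now all fixed points are unique, and $v^*=g$. Let $\pi'$ agree with $\pi$ away from $z$, and mark its quantities by primes. The function $G_z$ does not depend on the policy at $z$. By (10), neither does $g$, so $g=m'D'e_z-y'$.

Suppose $\mathcal T^{\pi'}g=g-\vartheta m'e_z$ with $0<\vartheta\le1$, and let $v'$ be the fixed point of $\mathcal T^{\pi'}$. Subtracting the two equations gives
$$v'=(1-\vartheta)g+t\,y',\qquad t=k-\vartheta-\kappa(v').$$
If $t\le0$, then $\kappa(y')\le\mathsf U<1$ yields
$$k-\vartheta-t=\kappa(v')\le(1-\vartheta)k-t,$$
which contradicts $k>1$. So $t>0$, and $\langle\mu,v'\rangle=t\langle\mu,y'\rangle>0=\langle\mu,v^*\rangle$.

For the first property, apply this with $\pi'=\pi$ and the rewards at $z$ lowered by $m$.

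For the second, keep the rewards and let $\pi'$ move a small mass $\epsilon_z$ to another action at $z$. By (14), $0<\vartheta m'\le M\epsilon_z$. Also $m'\to m>0$ as $\epsilon_z\to0$. Hence $0<\vartheta\le1$ for small $\epsilon_z$. ∎

### Proof of Theorem 4

**Item 1.** Since $R^\pi\ge r^\pi$,
$$R^\pi+\gamma P^\pi v-v\ \ge\ -\epsilon\mathbf 1+\kappa(v)b^\pi+\gamma(P^\pi-P_0^\pi)v .$$
Each row $\Delta$ of $P-P_0$ sums to zero, so $\langle\Delta,v\rangle\ge-\|\Delta\|_p\,\kappa(v)$. Take the inner product with $d^\pi_P$, which is nonnegative and has mass $1/(1-\gamma)$. By (6), the last two terms together contribute at least zero. Now use (1).

**Item 2.** The hypothesis implies $\mathsf H<1$. By item 1, it suffices to attain the value $\langle\mu,v^\pi\rangle$.

Choose distinct states $i$ and $j$ at which $v^\pi$ is largest and smallest, and put $u=(e_i-e_j)/2$. Then $\kappa(v^\pi)=\langle u,v^\pi\rangle$, so $B_uv^\pi=r^\pi$. By (11) and Corollary 1,
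$$d:=d_u\ \ge\ \frac{1-\mathsf H}{1+\mathsf H}\,d_0\ \ge\ \mu .$$
The vector $d$ satisfies
$$d^\top=\mu^\top+\gamma d^\top P_0^\pi-\langle d,b\rangle u^\top .$$
Its $i$-th coordinate shows that $F:=\gamma(d^\top P_0^\pi)(i)\ge\langle d,b\rangle/2>0$. Put $\vartheta=\langle d,b\rangle/(2F)\in(0,1]$ and
$$P(\cdot|s,a)=P_0(\cdot|s,a)+\vartheta P_0(i|s,a)(e_j-e_i).$$

This kernel is stochastic and satisfies $d^\top=\mu^\top+\gamma d^\top P^\pi$. Hence $d^\pi_P=d$. The left side of (6) equals $2\vartheta F/\gamma=\langle d,b\rangle/\gamma$, which is its right side. So $P\in\mathcal K^\pi$.

With the worst reward noise, the return is $\langle d,r^\pi\rangle=\langle\mu,v^\pi\rangle$. Optimality of the threshold policy follows from Theorem 3. ∎

## D Time complexity

### Proof of Theorem 5

Step 1 ends with $\|v-v_\lambda\|_\infty\le\delta$, so $\kappa(v)-\lambda$ is within $2c\delta$ of $f(\lambda)$. If step 2 does not stop, these two numbers have the same sign. Together with (9), this maintains $f(l)\ge0\ge f(h)$. The interval therefore always contains a root.

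By (8), $f$ is $(1+\mathsf U)$-Lipschitz, and $\mathsf U\le c\|\beta\|_\infty/(1-\gamma)$. The algorithm stops at the latest when $(1+\mathsf U)(h-l)\le2c\delta$. This takes $O(\log(C/\epsilon))$ rounds.

Since $\|v_\lambda\|_\infty\le V+\lambda\|\beta\|_\infty/(1-\gamma)$, each round takes $O((1-\gamma)^{-1}\log(C/\epsilon))$ sweeps. At termination,
$$\|\mathcal T^*v-v\|_\infty\le\|\mathcal T_\lambda v-v\|_\infty+\|\beta\|_\infty|\kappa(v)-\lambda|\le\epsilon .$$

Finally let $\mathsf U<1$, and put $\lambda'=\kappa(v)$ and $\lambda^*=\kappa(v^*)$. Since $\mathcal T^*v=\mathcal T_{\lambda'}v$, we have $\|v-v_{\lambda'}\|_\infty\le\epsilon/(1-\gamma)$. So $|f(\lambda')|\le2c\epsilon/(1-\gamma)$. By (8) and (7),
$$|\lambda'-\lambda^*|\le\frac{|f(\lambda')|}{1-\mathsf U},\qquad \|v_{\lambda'}-v^*\|_\infty\le\frac{\|\beta\|_\infty}{1-\gamma}\,|\lambda'-\lambda^*| .$$
Combining these bounds proves the last claim. ∎

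### Proof of Proposition 1

A fixed point $v^*$ exists by Theorem 1. Let $\pi$ and $\pi'$ be greedy for $v$ and $v^*$. Each entry of $\mathcal T^*v-v^*$ lies between the corresponding entries of $\mathcal T^{\pi'}v-\mathcal T^{\pi'}v^*$ and $\mathcal T^\pi v-\mathcal T^\pi v^*$. Taking convex combinations state by state gives
$$\mathcal T^*v-v^*=\gamma P_0^{\bar\pi}(v-v^*)-\big(\kappa(v)-\kappa(v^*)\big)\bar b$$
for some policy $\bar\pi$ and some vector $\bar b$ with entries in $[\gamma\beta A^{-1/p},\gamma\beta]$. Hence
$$\mathrm{sp}(\mathcal T^*v-v^*)\le\theta\,\mathrm{sp}(v-v^*),$$
$$\|\mathcal T^*v-v^*\|_\infty\le\gamma\|v-v^*\|_\infty+\gamma\beta c\,\mathrm{sp}(v-v^*).$$
For $\theta<1$, these give linear convergence to $v^*$ from every starting point, and therefore uniqueness.

For $\theta>1$, take $P_0(\cdot|s,a)=\omega e_s+(1-\omega)\mathbf 1/S$. Choose a set of states whose indicator has $q$-variance $c$. Let $\pi$ be deterministic on this set and uniform elsewhere. Then
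$$\mathsf U\ \ge\ \kappa(y^\pi)=\frac{\gamma\beta c\,(1-A^{-1/p})}{1-\gamma\omega}>1,$$
and item 3 of Theorem 1 applies. ∎
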